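# A Social Network of Bounded Degree in Which Most Bayesian Agents Learn Exponentially Fast

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast selfish Bayesian agents can learn a binary state when each sees only a few earlier actions. We construct a deterministic network in which every agent samples at most three actions and every action is sampled at most twice. Outside a prescribed set of arbitrarily small positive density, agent $n$ errs in equilibrium with probability exponentially small in $n$. The same network works for every signal structure whose private beliefs have polynomially bounded tails, including bounded and Gaussian signals. Neither degree bound can be lowered. If samples are bounded in size and no action is sampled twice, learning is subexponential for every signal structure. With at most two samples per agent, it is subexponential for symmetric binary signals. For signals of finite Kullback–Leibler divergence, the exceptional agents are also unavoidable, and our exponent has the optimal order in their density. Indifferent agents are assumed to follow their own signals.

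## I. Introduction

This paper concerns the fastest rate at which a sparse social network can aggregate information. We work in the sequential model of Acemoglu, Dahleh, Lobel and Ozdaglar [1]. Agents take turns guessing a binary state. Each has a private signal, sees the guesses of certain predecessors, and cares only about being right herself.

Lobel, Acemoglu, Dahleh and Ozdaglar [9] asked how the speed of learning in this model depends on the network. For private beliefs with polynomial tails, they obtained a polynomial rate when each agent samples the latest action, and a logarithmic rate when she samples a random one. They attributed the gap to repeated sampling of the same individuals, and left general networks for further work.

Both rates are far from the exponential rate available to someone who sees the signals themselves. Observing all past actions does not close this gap [4]. It can be closed by isolating many agents and letting one agent observe all of them, but that agent needs an unbounded sample. We show that samples of size three suffice.

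Fix an infinite set $E$ of agents containing no two consecutive integers, and let $E(n)$ count its members up to $n$. We call these agents *explorers*. The results are the following.

- There is a deterministic network, with at most three samples per agent and each action sampled at most twice, in which every agent $n\notin E$ errs with probability at most $e^{-cE(n)}$. This holds for every signal structure with polynomially bounded tails. The constant $c>0$ depends on the signals, but the network does not (Theorem 1).
- If samples are bounded in size and no action is sampled twice, the error probability is $e^{-o(n)}$ for every signal structure (Proposition 1). If each agent samples at most two actions, it is at least $e^{-O(n/\log n)}$ for symmetric binary signals (Proposition 2).
- If the signals have Kullback–Leibler divergence $D<\infty$ and the errors outside $E$ tend to zero, the error probability is at least $e^{-DE(n)-o(n)}$ (Proposition 3).

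All statements concern deterministic networks and the equilibrium in which indifferent agents follow their signals. Up to a constant in the exponent, the agents outside $E$ do as well as if they saw the signals of all earlier explorers. If $E$ has positive density, their errors decay exponentially. Thus repeated sampling, the source of slow learning in [9], is also necessary for exponential learning with bounded samples. We do not claim that the explorers learn.

If decision rules could be dictated, an exponential rate would be easy: the agents could compute the majority of many signals with a Boolean circuit of linear size. The difficulty is that Bayesian agents choose their own rules. Once actions are reused, an agent's neighbors are correlated, and her response to a disagreement depends on the ratio of two extremely small probabilities. The usual imitation argument bounds her own error, but it does not control how her error is correlated with those of others. We bound the relevant probabilities from both sides through arbitrarily many layers. These bounds show that each aggregating agent follows the majority of her sample unless her signal is extreme.

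The closest earlier work is on decentralized detection. Tay, Tsitsiklis and Win proved that errors decay subexponentially on a line [16] and can decay exponentially on trees of bounded height, whose degrees are unbounded [15]. Kanoria and Montanari [8] proved subexponential decay on regular trees with signals at the leaves, and raised the question of exponential aggregation on other networks of moderate degree. Our proof of Proposition 1 uses their idea of tracking the product of the two error exponents.

In social learning, Sgroi [13] studies the use of isolated agents, and Rosenberg and Vieille [12] study the expected number of mistakes. Lu, Chong, Lu and Gao [10] obtain a vanishing fraction of mistakes on butterfly networks. Arieli, Sandomirskiy and Smorodinsky [2] use expanders to obtain learning under a random order of moves. Sugano [14] constructs deterministic networks of unbounded degree on which all agents learn from bounded signals. The conflict behind Proposition 3, between acting accurately and revealing information, also appears in [4] and in Brandl, Huang and Jain [3].

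Our wiring borrows from circuit complexity: amplification by random formulas (Valiant [17]), error reduction through expanders (Pippenger [11]), and shrinking layers of majority gates (Hoory, Magen and Pitassi [7]). What is new is a design of linear size whose intended behavior arises in equilibrium.

Section II describes the model. Section III constructs the network, and Section IV proves the three converse results. Section V gives an example and Section VI concludes.

## II. Model

The state $\theta\in\{0,1\}$ is uniformly distributed, and $P_\theta$ denotes probability conditional on it. Given $\theta$, agents $n=1,2,\dots$ receive independent signals $s_n$ with law $F_\theta$. The measures $F_0$ and $F_1$ are distinct and mutually absolutely continuous. Write
$$\ell_n=\log\frac{dF_1}{dF_0}(s_n).$$

Agent $n$ *samples* the actions of her *neighbors* $B(n)\subseteq\{1,\dots,n-1\}$. The sets $B(n)$ are deterministic and commonly known. She then chooses $x_n\in\{0,1\}$ to maximize the probability that $x_n=\theta$. She is *wrong* if $x_n\ne\theta$, and we write $\varepsilon_n=P(x_n\neq\theta)$.

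Let $\Lambda_n$ be the log-likelihood ratio, of state 1 to state 0, of the actions she samples. In equilibrium,
$$x_n=\begin{cases}1,&\ell_n+\Lambda_n>0,\\0,&\ell_n+\Lambda_n<0.\end{cases}$$
At a tie she chooses 1 if and only if $\ell_n>0$. Ties have probability zero when private beliefs have continuous distributions, as in [9]. The law of an agent's action depends only on the network formed by her and her *ancestors*, the agents she samples directly or indirectly.

An agent can always ignore her sample or imitate a neighbor. Hence
$$\varepsilon_n\le\varepsilon_1<\tfrac12,\qquad \varepsilon_n\le\varepsilon_u\quad\text{for }u\in B(n).\tag{1}$$
The events $\{\ell_n>0\}$ and $\{\ell_n<0\}$ have positive probability in both states, and $P_\theta(x_n=\theta)\ge1-2\varepsilon_1$. Fix $c_0\in(0,1/2]$ that bounds all these probabilities from below.

The *exponents* of an agent $v$ are
$$a_v=-\log P_0(x_v=1),\qquad b_v=-\log P_1(x_v=0),$$
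and we put $m_v=\min\{a_v,b_v\}$. They are positive and finite, and $\frac12e^{-m_v}\le\varepsilon_v\le e^{-m_v}$.

*Definition 1:* A *$k$-tree* is a finite network in which each agent has at most $k$ neighbors, one agent (the root) is not sampled, and every other agent is sampled exactly once. Its exponents are those of its root.

In a tree, the actions of an agent's neighbors are independent given the state. The following lemma describes this case.

*Lemma 1:* Suppose that $v$ has neighbors $u_1,\dots,u_d$, with $d\le k$, whose actions are conditionally independent. For $z\in\{0,1\}^d$ let
$$\alpha(z)=\sum_{i:z_i=1}a_{u_i},\qquad\beta(z)=\sum_{i:z_i=0}b_{u_i},$$
and put $C=(k+1)\log(1/c_0)$.

(i) For every $z$, either $a_v\le\alpha(z)+C$ or $b_v\le\beta(z)+C$. The first inequality holds if $\alpha(z)\ge\beta(z)+C$, and the second holds if $\beta(z)\ge\alpha(z)+C$.

(ii) $m_v\ge\min_z\max\{\alpha(z),\beta(z)\}-C$.

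(iii) $a_v\le\sum_ia_{u_i}+C$ and $b_v\le\sum_ib_{u_i}+C$.

*Proof:* The probability of observing $z$ satisfies
$$c_0^ke^{-\alpha(z)}\le P_0(z)\le e^{-\alpha(z)},\qquad c_0^ke^{-\beta(z)}\le P_1(z)\le e^{-\beta(z)}.$$
If $P_1(z)\ge P_0(z)$, then $v$ chooses 1 whenever she observes $z$ and $\ell_v>0$. Thus $a_v\le\alpha(z)+C$. If $P_1(z)\le P_0(z)$, then likewise $b_v\le\beta(z)+C$. This proves (i). Each of the two cases occurs for some $z$, which proves (iii). For (ii), optimality gives $e^{-m_v}\le2\varepsilon_v\le\sum_z\min\{P_0(z),P_1(z)\}$. ∎

## III. An Exponential Rate of Convergence

The construction needs one assumption on the signals.

*Definition 2:* The private beliefs have *polynomially bounded tails* if, for some $\kappa>0$,
$$P_0(\ell_1\le-y)+P_1(\ell_1\ge y)=O(e^{-2\kappa y})\quad\text{as }y\to\infty.$$

Equivalently, the probability that a private belief lies within $r$ of 0 or 1 is at most of the order of a positive power of $r$. Bounded beliefs, Gaussian signals and beliefs with power-law tails all qualify. No symmetry between the states is required.

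Call a signal *$y$-misleading* if $\theta=1$ and $\ell\le-y$, or $\theta=0$ and $\ell\ge y$. We have $P_1(\ell\le-y)\le e^{-y}P_0(\ell\le-y)$, and symmetrically in the other state. Definition 2 therefore gives
$$P_\theta(\text{the signal is }y\text{-misleading})\le e^{-(1+\kappa)y}\quad\text{for all large }y.\tag{2}$$

**Theorem 1:** Let $E\subset\mathbb N$ be infinite and contain no two consecutive integers. There is a deterministic network in which every agent has at most three neighbors and is sampled at most twice, with the following property. For every signal structure with polynomially bounded tails there is $c>0$, depending only on the signal structure, such that
$$P(x_n\ne\theta)\le e^{-cE(n)}\quad\text{for all }n\notin E.$$

We prove the theorem by building finite networks, called modules, with $O(2^t)$ agents and a final agent whose error is at most $\exp(-2^t)$. A module starts from many copies of a fixed tree and combines their roots through a sequence of expanders.

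### A. Balanced trees

An agent need not follow the majority of her neighbors if their two kinds of error are very unequal. We first remove this asymmetry. Define the *ratio* of a tree with exponents $(a,b)$ as $\max\{a,b\}/\min\{a,b\}$.

*Lemma 2:* For every signal structure and all $\eta,M>0$, there is a 3-tree with both exponents at least $M$ and ratio at most $1+\eta$.

*Proof:* We first show that both exponents can be made large. Let $(p_h,p_h')$ be the conditional error probabilities at the root of the complete ternary tree of height $h$. By (1), $p_h+p'_h$ is nonincreasing and at most $2\varepsilon_1<1$.

Consider an agent with three independent neighbors whose conditional errors are $(p,p')$, where $p+p'<1$. Taking the OR or the AND of two of their actions changes the sum of the errors by $\pm(p-p')(1-p-p')$. If $p=p'>0$, taking the majority of all three strictly lowers the sum. The least sum $\Psi(p,p')$ attained by these three rules is therefore continuous, and it is smaller than $p+p'$ unless $p=p'=0$. Since $p_{h+1}+p'_{h+1}\le\Psi(p_h,p'_h)$, every limit point of the sequence satisfies $p+p'\le\Psi(p,p')$. Hence $(p_h,p_h')\to(0,0)$.

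Let $\rho(M)$ be the infimum of the ratio over 3-trees with both exponents at least $M$. It is finite and nondecreasing, with a limit $\rho\in[1,\infty]$. We must show that $\rho=1$, so suppose that $\rho>1$.

Choose trees $T_\nu$ with both exponents at least $\nu$ and ratio $r_\nu\le\rho(\nu)+1/\nu$. Then $r_\nu\to\rho$. Passing to a subsequence, we may assume that their exponents are $(r_\nu y_\nu,y_\nu)$, the opposite order being symmetric. All limits below are taken along this subsequence.

*Step 1: $\rho\le\sqrt2$.* Let $v$ sample the roots of two copies of $T_\nu$. For large $\nu$, Lemma 1 gives
$$a_v\le r_\nu y_\nu+C,\qquad b_v\le2y_\nu+C,\qquad m_v\ge\min\{r_\nu,2\}y_\nu-C\ge\nu.$$
Thus $r_\nu-1/\nu\le\rho(\nu)\le(1+o(1))\max\{r_\nu/2,\,2/r_\nu\}$, which forces $\rho\le\sqrt2$.

*Step 2: for each integer $j\ge1$ there are 3-trees $T^j_\nu$ whose exponents, divided by $y_\nu$, converge to $(j\rho,j)$.* Take $T_\nu^1=T_\nu$. For $j\ge2$, put $i=\lfloor j/2\rfloor$ and $i'=\lceil j/2\rceil$. Let $v$ sample the roots of disjoint copies of $T^i_\nu,T^{i'}_\nu,T^{i'}_\nu$.

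Any two of the numbers $i,i',i'$ add up to at least $j$, and to at least $3/2$ times the third. Since $1<\rho<3/2$, Lemma 1(i) applied to $(1,1,0)$ and $(0,0,1)$, together with Lemma 1(ii), gives
$$a_v\le(j\rho+o(1))y_\nu,\qquad b_v\le(j+o(1))y_\nu,\qquad m_v\ge(j-o(1))y_\nu.$$
Hence $b_v/y_\nu\to j$. By the definition of $\rho$, the ratios of these trees have lower limit at least $\rho$. It follows that $a_v/y_\nu\to j\rho$.

*Step 3: a contradiction.* Fix $j$, put $i=\lfloor j\rho\rfloor$, and let $v$ sample the roots of disjoint copies of $T^i_\nu,T^j_\nu,T^1_\nu$. The pair $(\alpha,\beta)/y_\nu$ converges to $((j+1)\rho,\,i)$ at the pattern $(0,1,1)$, and to $(j\rho,\,i+1)$ at the pattern $(0,1,0)$. Lemma 1(i) gives
$$a_v\le((j+1)\rho+o(1))y_\nu,\qquad b_v\le(i+1+o(1))y_\nu.$$
By (1), $m_v\ge(i-o(1))y_\nu$. Therefore $\rho\le(i+3)/i$, which is false for large $j$. ∎

### B. Modules

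The next lemma is a form of the standard random construction of lossless expanders; see [6].

*Lemma 3:* Let $\tau\ge8$ and $q\ge1$ be integers, and let $L=3^\tau$. There is a simple bipartite graph with $q(3L)^5$ left vertices and $2^\tau qL^5$ right vertices such that left degrees equal $L$, right degrees are at most $L$, and every set of $\sigma\le q$ left vertices has at least $(L-2)\sigma$ neighbors.

*Proof:* Split the right vertices into $L$ groups of size $g=2^\tau qL^4$. The number of left vertices is $w=243qL^5\le gL$. Independently for each group, choose a uniformly random injection of the left vertices into the product of that group with $\{1,\dots,L\}$. Join each left vertex to the first coordinate of its image. The degree bounds hold.

Expose the $\sigma L$ edges at a fixed set of $\sigma\le q$ left vertices one at a time. Each edge ends at a previously reached vertex with conditional probability at most $\sigma L/(gL-\sigma)\le2\sigma/g$. The probability of at least $2\sigma$ such repetitions is at most
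$$\binom{\sigma L}{2\sigma}\Big(\frac{2\sigma}{g}\Big)^{2\sigma}\le\Big(\frac{eL\sigma}{g}\Big)^{2\sigma}.$$
There are at most $(ew/\sigma)^\sigma$ sets of size $\sigma$. The probability that some set fails is therefore at most
$$\sum_{\sigma\ge1}\Big(\frac{e^3L^2wq}{g^2}\Big)^\sigma=\sum_{\sigma\ge1}\Big(\frac{243e^3}{12^\tau}\Big)^\sigma<1.\qquad∎$$

Fix a 3-tree $T$ and integers $\tau\ge8$ and $t\ge0$. For $j\ge0$ set
$$\tau_j=\tau+j,\qquad L_j=3^{\tau_j},\qquad t_j=\sum_{i<j}\tau_i.$$
Let $J$ satisfy $t_J\le t<t_{J+1}$. For $j\le J$ set
$$q_j=2^{t+1-t_j},\qquad w_j=q_jL_j^5.$$
The *module* $\mathcal M(T,\tau,t)$ has layers $0,\dots,J$, and layer $j$ has $w_j$ members. Layer 0 consists of the roots of $w_0$ disjoint copies of $T$. The remaining agents are added in stages.

*Stage $j<J$.* Take the graph of Lemma 3 with parameters $\tau_j$ and $q_{j+1}$. It has $w_{j+1}$ left vertices and $w_j$ right vertices. Identify the right vertices with layer $j$.

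- Create one agent, called a *relay*, for each edge. Her *source* is the right endpoint of that edge. The relays with source $u$ form a line: the first samples $u$, and each later one samples the one before.
- For each left vertex, form a complete ternary tree of height $\tau_j$ whose leaves are the $L_j$ relays of its edges. The internal vertices are new agents, called *aggregators*. Each samples her three children.

The roots of these trees form layer $j+1$.

*Stage $J$.* Form one complete ternary tree of height $t-t_J$, whose leaves are relays sampling distinct members of layer $J$. This is possible because $3^{t-t_J}\le L_J\le w_J$. Its root is the *output* of the module.

Every agent has at most three neighbors. Relays are sampled at most twice, and all other agents at most once.

The copies of $T$ contain $w_0|T|$ agents. Stage $j<J$ contains at most $2L_jw_{j+1}$ agents. Stage $J$ contains at most $2w_J\le2w_0$. Since $\tau_j$ grows linearly and $t_j$ quadratically, the series $\sum_jL_jL_{j+1}^52^{-t_{j+1}}$ converges. Hence there is an integer $N(T,\tau)$ such that
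$$|\mathcal M(T,\tau,t)|\le N(T,\tau)\,2^t\quad\text{for all }t.\tag{3}$$

The heights $\tau_j$ increase for the following reason. We will show that shared sources reduce the error exponent at stage $j$ by a fraction of order $2^{-\tau_j}$. These losses have a small sum, so upper and lower bounds on the exponents stay close however many stages there are.

### C. Equilibrium in a module

*Lemma 4:* If the private beliefs have polynomially bounded tails, there are $T$ and $\tau$ such that, for every $t\ge0$, the output of $\mathcal M(T,\tau,t)$ is wrong with probability at most $\exp(-2^t)$.

*Proof:* Choose $\eta\in(0,1/10]$ with $(1+\kappa)(1-5\eta)\ge1$. Then choose $\tau\ge8$ with $2^{2-\tau}\le\eta/2$. By Lemma 2, take a tree $T$ whose exponents lie in $[m,(1+\eta)m]$, with $m$ large. Every requirement on $m$ below depends only on $\eta$, $\tau$ and the signal structure, and not on $t$.

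Put
$$\mu_i=2^im,\qquad\delta_j=2^{1-\tau_j}+\frac{\log(14L_j)}{\mu_{t_j}},\qquad\gamma_j=1-\sum_{i<j}\delta_i.$$
For large $m$ we have $\sum_j\delta_j\le\eta$, so $1-\eta\le\gamma_j\le1$.

Give the members of layer 0 *rank* 0. A relay has the rank of her neighbor, and an aggregator has rank one more than her neighbors. Thus layer $j$ has rank $t_j$ and the output has rank $t$.

Let $v$ be a relay or aggregator whose neighbors have rank $i$. Say that $v$ *conforms* if the following two conditions hold.

- $\Lambda_v$ always favors the majority action in her sample, and $|\Lambda_v|\ge(1-5\eta)\mu_i$.
- If $v$ is an aggregator and her sample is unanimous, then $|\Lambda_v|\ge2\mu_i$.

Let $M_v$ and $M_v'$ be the events that her signal is $(1-5\eta)\mu_i$-misleading and $2\mu_i$-misleading, respectively. By (2),
$$P_\theta(M_v)\le e^{-\mu_i},\qquad P_\theta(M'_v)\le e^{-2\mu_i}.\tag{4}$$

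We prove by induction on the stages that all relays and aggregators conform, and that in both states
$$P_\theta(\text{all agents in }S\text{ are wrong})\le\exp(-\gamma_j\mu_{t_j}|S|)\tag{5}$$
for every subset $S$ of layer $j$ with $|S|\le q_j$. For $j=0$, (5) follows from independence. We begin with a bound in the opposite direction.

*Step 1: errors are not too rare.* Let $v$ have rank $i$, and suppose that all relays and aggregators among $v$ and her ancestors conform. We claim that
$$P_\theta(v\text{ is wrong})\ge e^{-(1+2\eta)\mu_i}.\tag{6}$$
Build a set $A$ by starting from $v$, adding two neighbors of each aggregator reached and the neighbor of each relay reached, and stopping at layer 0. For each $i'\le i$, the set $A$ contains at most $2^{i-i'}$ agents of rank $i'$ other than relays. So it contains at most $2^i$ members of layer 0. Each member of layer $j$ has at most $L_j$ relays. Hence $A$ contains at most $C_\tau2^i$ relays and aggregators, where $C_\tau=1+\sum_jL_j2^{-t_j}<\infty$.

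Suppose that the members of layer 0 in $A$ are wrong, and that every other agent in $A$ has $|\ell|<m/2$. By conformity, everyone in $A$ is then wrong. These conditions are independent given $\theta$, and $P_\theta(|\ell|<m/2)\ge1/e$ for large $m$. Their joint probability is at least $\exp(-(1+\eta)m2^i-C_\tau2^i)$. This gives (6) once $\eta m\ge C_\tau$.

Now assume that (5) holds for layer $j$ and that all agents added in earlier stages conform. Write $\mu=\mu_{t_j}$.

*Step 2: the relays of stage $j$.* By (1) and (5), the neighbor of such a relay errs in either state with probability at most $2e^{-(1-\eta)\mu}\le1/2$. The relay's log-likelihood ratio therefore favors the observed action by at least $(1-\eta)\mu-\log4\ge(1-5\eta)\mu$. So she conforms.

Call a member $u$ of layer $j$ *spoiled* if $u$ is wrong or $M_v$ occurs for some relay $v$ with source $u$. If $u$ is not spoiled, all her relays are right. The relays' signals are conditionally independent of one another and of the actions in layer $j$.

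Let $R$ be a subset of layer $j$ with $|R|\le q_j$. Summing over the subset of $R$ that is wrong, and using (4) and (5), we get
$$P_\theta(\text{all of }R\text{ is spoiled})\le(e^{-\gamma_j\mu}+L_je^{-\mu})^{|R|}\le e^{-\lambda|R|},\tag{7}$$
where $\lambda=\gamma_j\mu-\log(2L_j)$. Note that
$$0<\lambda\le\mu,\qquad\lambda-\log7=(\gamma_{j+1}+2^{1-\tau_j})\mu.\tag{8}$$

*Step 3: joint errors within stage $j$.* Heights and subtrees in this step refer to the ternary trees of stage $j$, with relays at height 0. If a conforming aggregator $v$ is wrong, at least one of the following holds:

- two of her neighbors are wrong;
- one of her neighbors is wrong and $M_v$ occurs;
- $M'_v$ occurs.

Take an agent at height $h$ such that everyone in her subtree conforms. Expand these alternatives recursively, and replace each condition that a leaf is wrong by the condition that its source is spoiled. This covers the event that she is wrong by a union of conjunctions, which we call *witnesses*. Their number $n_h$ satisfies $n_0=1$ and
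$$n_h\le3n_{h-1}^2+3n_{h-1}+1\le7n_{h-1}^2.$$
Thus $n_h\le7^{2^h-1}$.

Give each leaf condition weight 1. For an aggregator $v$ at height $h'$, give $M_v$ weight $2^{h'-1}$ and $M_v'$ weight $2^{h'}$. Every witness at height $h$ then has total weight $2^h$ and mentions each aggregator's signal at most once. By (4), a signal event of weight $y$ has probability at most $e^{-\mu y}\le e^{-\lambda y}$.

Now take $\sigma$ such agents at height $h$, with disjoint subtrees and $\sigma2^h\le q_j$. Suppose that their $\sigma3^h$ leaves have at least $\sigma3^h-d$ distinct sources. Choose one witness for each agent, and let $f$ be the total number of leaf conditions. These conditions involve at least $f-d$ and at most $q_j$ distinct sources. Given $\theta$, the aggregators' signal events are independent of one another and of which sources are spoiled. By (7), all the chosen witnesses hold with probability at most
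$$e^{-\lambda(f-d)}e^{-\lambda(\sigma2^h-f)}=e^{-\lambda(\sigma2^h-d)}.$$
Summing over the choices of witnesses and using (8), we obtain
$$P_\theta(\text{all }\sigma\text{ agents are wrong})\le\exp\big(-\sigma2^h(\gamma_{j+1}+2^{1-\tau_j})\mu+d\mu\big).\tag{9}$$

*Step 4: the aggregators of stage $j$ conform.* We use induction on height. Let $v$ be an aggregator whose neighbors have height $h$ and rank $i=t_j+h\le t-1$. The leaves below $v$ have distinct sources, and $3\cdot2^h\le q_j$. By (9) with $d=0$, any $\sigma\le3$ of her neighbors are all wrong with probability at most $e^{-\sigma(1-\eta)\mu_i}$ in either state. Each neighbor also satisfies (6).

Let $z$ be a pattern with two ones and one zero. In state 1, it occurs when one specified neighbor is wrong and the other two are right. In state 0, it requires two specified neighbors to be wrong. Hence
$$P_1(z)\ge e^{-(1+2\eta)\mu_i}-2e^{-2(1-\eta)\mu_i}\ge\tfrac12e^{-(1+2\eta)\mu_i},\qquad P_0(z)\le e^{-2(1-\eta)\mu_i}.$$
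At this pattern, $\Lambda_v\ge(1-4\eta)\mu_i-\log2\ge(1-5\eta)\mu_i$.

For $z=(1,1,1)$ we have $P_1(z)\ge1/2$ and $P_0(z)\le e^{-3(1-\eta)\mu_i}$, so $\Lambda_v\ge2\mu_i$. The other patterns are handled by exchanging the states. Thus $v$ conforms.

*Step 5: the next layer.* Let $j<J$, and let $S$ be a set of $\sigma\le q_{j+1}$ members of layer $j+1$. Then $\sigma2^{\tau_j}\le q_j$. By Lemma 3, we may apply (9) with $h=\tau_j$ and $d=2\sigma$. Its right-hand side equals $\exp(-\gamma_{j+1}\mu_{t_{j+1}}\sigma)$. This is (5) for layer $j+1$, and the induction is complete.

Finally, apply (9) to the output, with $j=J$, $\sigma=1$ and $d=0$. Her error probability is at most $\exp(-(1-\eta)m2^t)\le\exp(-2^t)$. ∎

### D. The infinite network

The module in Lemma 4 depends on the signals only through the pair $(T,\tau)$. There are countably many such pairs, so one network can contain modules for all of them.

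*Proof of Theorem 1:* List all pairs consisting of a 3-tree and an integer $\tau\ge8$. Let $N_i$ be the constant in (3) for the $i$th pair. Give the $r$th smallest member of $E$ *type* $i$ if $r$ is $2^{i-1}$ times an odd number.

Divide the explorers of type $i$ into consecutive blocks of sizes $N_i2^t$, for $t=0,1,2,\dots$. In block $t$, place the module for the $i$th pair and parameter $t$. Order its agents so that each comes after her neighbors, and put the output in the last position. Explorers in unused positions sample nobody.

Each agent $n\notin E$ samples the latest earlier agent outside $E$, if there is one. She also samples $n-1$ if that agent is the output of a module. Since $E$ has no consecutive members, every output is sampled in this way. The network satisfies both degree bounds and does not depend on the signals.

Fix a signal structure, and let $i$ be the index of a pair given by Lemma 4. Put $K=2^{i+1}N_i$. Block $t$ of type $i$ lies among the first $K2^t$ explorers. No agent in a module samples anyone outside it, so Lemma 4 applies. By (1),
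$$\varepsilon_n\le\exp(-2^t)\quad\text{whenever }n\notin E\text{ and }E(n)\ge K2^t.$$
If $E(n)\ge K$, the largest such $t$ gives $\varepsilon_n\le\exp(-E(n)/(2K))$. If $E(n)<K$, the same bound holds because $\varepsilon_n<1/2<e^{-1/2}$. Take $c=1/(2K)$. ∎

The set $E$ may also have density zero. For any function $\omega(n)\to\infty$, we can choose such a set with $\omega(n)E(n)/n\to\infty$. Then a set of agents of density one has error at most $e^{-n/\omega(n)}$ for all large $n$.

## IV. Limits on the Rate of Convergence

We now show that neither degree bound in Theorem 1 can be lowered, and that the explorers are needed. The first result makes no assumption on the tails.

**Proposition 1:** Suppose that every agent has at most $k$ neighbors and is sampled at most once. Then, for every signal structure, $P(x_n\ne\theta)=e^{-o(n)}$.

*Proof:* An agent $v$ and her ancestors form a $k$-tree. Let $|v|$ be its size, and put $\psi_v=\sqrt{a_vb_v}$. By Lemma 1(iii), $a_v,b_v\le C|v|$. Let $\zeta\le C$ be the upper limit, as $N\to\infty$, of the largest value of $\psi_{\rm root}/N$ over $k$-trees with $N$ agents. Since $-\log\varepsilon_v\le\psi_v+\log2$, it suffices to show that $\zeta=0$.

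Consider an agent $v$ for whom $a'=a_v-C$ and $b'=b_v-C$ are positive. Order her neighbors $u_1,u_2,\dots$ by increasing $a_{u_i}/b_{u_i}$. By Lemma 1(iii), there is a first index $j$ with $\sum_{i\le j}a_{u_i}\ge a'$. Apply Lemma 1(i) to the pattern whose ones are in the positions $i<j$. It gives $\sum_{i\ge j}b_{u_i}\ge b'$.

Put $r=a_{u_j}/b_{u_j}$. Then $a_{u_i}\le\sqrt r\,\psi_{u_i}$ for $i\le j$, and $b_{u_i}\le\psi_{u_i}/\sqrt r$ for $i\ge j$. If $u$ is a neighbor with the largest value of $\psi$, it follows that
$$\sqrt{a'b'}\le\Big(\sum_{i\le j}\psi_{u_i}\Big)^{1/2}\Big(\sum_{i\ge j}\psi_{u_i}\Big)^{1/2}\le\psi_u+\frac12\sum_{u'\in B(v)\setminus\{u\}}\psi_{u'}.\tag{10}$$

Fix $\delta>0$ and a $k$-tree with $N$ agents, where $N$ is large. Call $v$ *strong* if $\psi_v\ge\delta N$. A strong agent has both exponents in $[\delta^2N/C,\,CN]$. In particular, she has a neighbor, and
$$\sqrt{a'b'}\ge\psi_v(1-C/m_v)\ge\psi_v-C^3/\delta^2.$$
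By the definition of $\zeta$, the quantity $\psi_{u'}-(\zeta+\delta)|u'|$ is bounded above over all $k$-trees. Put $d_v=|v|-|u|\ge1$. Then (10) gives a constant $C_\delta$, independent of the tree, such that every strong $v$ satisfies
$$\psi_v-\psi_u\le\tfrac12(\zeta+\delta)d_v+C_\delta.\tag{11}$$
We claim that, for large $N$,
$$\psi_v-\psi_u\le(\zeta/2+2\delta)d_v.\tag{12}$$

If $d_v\ge C_\delta/\delta$, this follows from (11). Suppose instead that $d_v<C_\delta/\delta$. Then (11) gives $\psi_u\ge\delta N/2$ for large $N$, so both exponents of $u$ lie in $[\delta^2N/(4C),\,CN]$. The other neighbors of $v$ have exponents at most $Cd_v$, and so contribute a bounded amount to $\Lambda_v$. Given either state and either action of $u$, agent $v$ therefore copies $u$ with probability $1-o(1)$, uniformly as $N\to\infty$. Hence $a_v\le a_u+o(1)$ and $b_v\le b_u+o(1)$. Since $\psi_u/m_u$ is bounded, $\psi_v\le\psi_u+o(1)$. This proves (12).

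Starting at the root, move repeatedly to a neighbor with the largest $\psi$, and stop at the first agent who is not strong. The values $d_v$ along this path sum to at most $N$. By (12),
$$\psi_{\rm root}\le\delta N+(\zeta/2+2\delta)N.$$
Thus $\zeta\le\zeta/2+3\delta$ for every $\delta>0$, and $\zeta=0$. ∎

The next result allows actions to be sampled any number of times.

**Proposition 2:** Suppose that signals are binary and differ from the state with probability $p\in(0,1/2)$ in both states. If every agent has at most two neighbors, then $P(x_n\ne\theta)\ge e^{-O(n/\log n)}$.

*Proof:* By symmetry, the agents' error indicators have the same joint law in both states. Thus $a_v=b_v=-\log\varepsilon_v$. Put $\Delta=\log(1/p)$. An agent with no neighbors follows her signal and has $a_v=\Delta$.

Let $v$ have neighbors $u$ and $u'$, with $\varepsilon_u\le\varepsilon_{u'}\le p$. We allow $u=u'$. Let $\pi\le\varepsilon_u$ be the probability that both are wrong. When they agree, the odds that they are right equal
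$$1+\frac{1-\varepsilon_u-\varepsilon_{u'}}{\pi}\ge\frac{1-p}{p}.$$
Equality requires $\pi=p$. In that case the neighbors always agree, $v$ follows her signal, and $a_v=\Delta$. In every other case, $v$ follows her neighbors when they agree.

If they can disagree, the odds that $u$ is right when they do are $(\varepsilon_{u'}-\pi)/(\varepsilon_u-\pi)\ge\varepsilon_{u'}/\varepsilon_u\ge1$. So, outside the equality case, $v$ either copies $u$ or takes the majority of $x_u$, $x_{u'}$ and her signal. She copies $u$ if $a_u-a_{u'}\ge\Delta$.

Two facts follow. First, every error indicator is an increasing function of the independent indicators of wrong signals. Second, $v$ is wrong whenever $u$ and her own signal are both wrong, so $a_v\le a_u+\Delta$.

For an integer $1\le i\le a_n/\Delta$, let
$$U_i=\{v\le n:\ i\Delta\le a_v<(i+2)\Delta\}.$$
Suppose that everyone in $U_i$ is wrong. We show by induction on $v$ that every $v\le n$ with $a_v\ge i\Delta$ is wrong. If such a $v$ is outside $U_i$, then $a_u\ge(i+1)\Delta$, so $u$ is wrong. Either $a_{u'}\ge i\Delta$ and $u'$ is also wrong, or $v$ copies $u$. In both cases $v$ is wrong. In particular, agent $n$ is wrong.

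Harris's inequality [5] states that the intersection of increasing events in a product space has probability at least the product of their probabilities. It gives $a_n\le(i+2)\Delta|U_i|$. Each agent belongs to at most two of the sets $U_i$, so
$$2n\ge\frac{a_n}{\Delta}\sum_{1\le i\le a_n/\Delta}\frac1{i+2}.$$
Hence $a_n\log a_n=O(n)$, and $a_n=O(n/\log n)$. ∎

The last result places no restriction on degrees.

**Proposition 3:** Suppose that $D=\int\log(dF_1/dF_0)\,dF_1$ is finite. Consider any deterministic network and any set $E$ such that $\varepsilon_n\to0$ along the complement of $E$. Then
$$P(x_n\ne\theta)\ge e^{-DE(n)-o(n)}.$$

*Proof:* Consider an agent whose sample has log-likelihood ratio $\Lambda$. Let $g(\Lambda)$ be the Kullback–Leibler divergence of the conditional law of her action in state 1 from that in state 0. By data processing, $0\le g\le D$.

The set $R$ of signals at which she acts against the sign of $\Lambda$ is contained in $\{|\ell|\ge|\Lambda|\}$. By the log-sum inequality,
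$$g(\Lambda)\le\int_R\ell\,dF_1+F_1(R^c)\log\frac{F_1(R^c)}{F_0(R^c)}.$$
Since $\ell$ is $F_1$-integrable, $g(\Lambda)\to0$ as $|\Lambda|\to\infty$.

If $|\Lambda_v|\le y$, the state that the sample disfavors has conditional probability at least $1/(1+e^y)$. In that state, $v$ errs with conditional probability at least $c_0$. So
$$P(|\Lambda_v|\le y)\le(1+e^y)\varepsilon_v/c_0.$$
It follows that $\mathbb E[g(\Lambda_v)\mid\theta=1]\to0$ along the complement of $E$.

By the chain rule, the divergence of the law of $(x_1,\dots,x_n)$ in state 1 from its law in state 0 is
$$\sum_{v\le n}\mathbb E[g(\Lambda_v)\mid\theta=1]\le DE(n)+o(n).$$
It is at least the corresponding divergence for $x_n$ alone, which is at least
$$(1-2\varepsilon_n)\log\frac1{2\varepsilon_n}-\log2\ge\log\frac1{\varepsilon_n}-2.\qquad∎$$

Polynomially bounded tails imply $D<\infty$. So if the set $E$ in Theorem 1 has density $\delta>0$, the best exponent attainable by all agents outside $E$ lies between $c\delta$ and $D\delta$. Removing the degree bounds can improve on Theorem 1 only by a factor that is independent of $\delta$.

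## V. An Example

We compare the rates for the signal structure of Example 1 in [9]. Signals lie in $[0,1]$ and have distribution functions
$$F_0(s)=2s-s^2,\qquad F_1(s)=s^2.$$
Here $\ell=\log(s/(1-s))$, and $P_0(\ell\le-y)=P_1(\ell\ge y)\le2e^{-y}$. The tails are polynomially bounded, and
$$D=\int_0^12s\log\frac{s}{1-s}\,ds=1.$$

It is shown in [9] that the error is $\Theta(1/\log n)$ under random sampling and $\Theta(1/n)$ under immediate neighbor sampling.

Next consider the complete ternary tree of height $h$, with $n$ agents. By symmetry, the two exponents of its root share a value $a^{(h)}$. This value tends to infinity by the proof of Lemma 2, and Lemma 1 gives $a^{(h+1)}=2a^{(h)}+O(1)$. The root therefore errs with probability $\exp(-\Theta(n^{\log_32}))$. By Proposition 1, no other tree of bounded degree reaches an exponential rate.

Finally, let $E$ be the set of multiples of an integer $d\ge2$. In the network of Theorem 1, every agent $n$ not divisible by $d$ satisfies
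$$e^{-n/d-o(n)}\le P(x_n\ne\theta)\le e^{-c\lfloor n/d\rfloor},$$
where $c>0$ does not depend on $d$. No agent here has a larger sample than in the ternary tree. The gain is made possible by sampling some actions twice.

## VI. Conclusion

Binary actions, bounded samples and selfish behavior are together compatible with exponentially fast learning for all but a small fraction of agents. One network achieves this for every signal structure with polynomially bounded tails. It uses at most three samples per agent and samples each action at most twice, and neither number can be reduced. The exponent has the optimal order in the fraction of agents who are left out.

Two questions remain. Our constant $c$ is very small, and we do not know the best exponent for given degree bounds. We also do not know whether Theorem 1 holds without the tail condition, which enters the proof only through (4).
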